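# Modeling Poset Convex Subsets with Few Additional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C_P$ be the convex hull of the characteristic vectors of the convex subsets of an $n$-element poset $P$. Queyranne and Wolsey described $C_P$ with no additional variables and possibly exponentially many inequalities, and also with $n$ additional variables and a number of inequalities linear in the size of the Hasse diagram. We show that, in the worst case, the number of additional variables cannot be cut by more than a constant factor without a return to almost exponential size. There is an absolute constant $c>0$ such that, for every $\delta>0$ and all large $n$, some $n$-element poset requires size $2^{n^{1-\delta}}$ in every exact linear or semidefinite formulation with at most $cn$ additional variables. In the other direction, every $n$-element poset has, for $0\le k\le n$, a linear formulation with at most $k$ additional variables whose size has logarithm $O\big(n\,2^{-\frac13\sqrt{(k/n)\log n}}\big)$. Thus $\omega(n/\log n)$ additional variables always give size $2^{o(n)}$. We show that a small multiple of $n/\log n$ does not always suffice.

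**Keywords:** partial order, convex subsets, extended formulation, additional variables, semidefinite programming, lower bounds

## 1 Introduction

This paper is about the following question.

**Variables versus Size:** Given a poset $P$ on a set $V$ of $n$ elements and an integer $k$, how small can a formulation of the convex subsets of $P$ be if it uses only $k$ additional variables?

A set $S\subseteq V$ is *convex* if $u<v<w$ and $u,w\in S$ imply $v\in S$. Let $C_P\subseteq\mathbb R^V$ be the convex hull of the characteristic vectors of these sets. A *formulation* of $C_P$ with $k$ *additional variables* and *size* $m$ is a set $Q\subseteq\mathbb R^V\times\mathbb R^k$ that projects exactly onto $C_P$ and is defined by linear equations and a constraint $B(x,y)\succeq0$. Here $B$ is an affine map into the symmetric $m\times m$ matrices, with arbitrary real coefficients. The formulation is *linear* if $B$ is diagonal, in which case $m$ is the number of inequalities. Logarithms are to base 2.

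Queyranne and Wolsey [8] treated the two ends of the range $0\le k\le n$. By [8, Theorem 4], $x\in C_P$ if and only if there are $y',y''\in\mathbb R^V$ with
$$x=y''-y',\qquad 0\le y'\le y''\le 1,\qquad y'_u\le y'_v\ \text{ and }\ y''_u\le y''_v\ \text{ for } u<v. \tag{1}$$
Only cover relations are needed, and $y''$ can be substituted out. This leaves $n$ additional variables and a size linear in that of the Hasse diagram. For $k=0$, the minimal linear description [8, Theorem 8] consists of $x\ge0$ and the *alternating inequalities*
$$x_{v_1}-x_{v_2}+\dots+x_{v_l}\le1\qquad\text{for all chains } v_1<\dots<v_l \text{ with } l \text{ odd}. \tag{2}$$

Our main result (Theorem 11) limits any improvement of (1). For an absolute constant $c>0$, every $\delta>0$ and all large $n$, there is an $n$-element poset for which (1) has size $O_\delta(n)$, while every formulation with at most $cn$ additional variables has size at least $2^{n^{1-\delta}}$. Nothing is assumed about the meaning of the additional variables.

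The closest earlier work we know is by Conforti, Di Summa and Faenza [5]. They show that polynomial-size linear formulations of the convex hull of two polytopes in $\mathbb R^d$ can need $\Omega(d)$ additional variables. They count faces: a polytope with a linear formulation of size $m$ with $k$ additional variables has at most $(m+1)^{k+1}$ facets. Since $C_P$ has at most $2^n+n$ facets, this count gives only a constant lower bound on $m$ when $k=cn$.

It is natural to ask whether the loss of $\delta$ is necessary, and more generally:

**Subexponential Size:** How many additional variables guarantee a formulation of size $2^{o(n)}$ for every $n$-element poset?

The threshold has order $n/\log n$ (Theorems 3 and 6). In particular, the bound of Theorem 11 cannot be raised to $2^{\Omega(n)}$.

Both questions are related to *depth-robust* graphs, which are acyclic digraphs that retain a long path when few nodes are deleted. Such graphs were constructed by Erdős, Graham and Szemerédi [6], Schnitger [10], and Alwen, Blocki and Pietrzak [2]. They suffice for Theorem 6. However, Valiant's depth reduction [11] shows that encoding each arc of a graph by its own poset element cannot give Theorem 11 with $c$ independent of $\delta$. We therefore let one element represent many arcs, and we choose among these arcs adaptively, in response to the formulation.

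Section 2 proves the upper bound, through a depth reduction for Hasse diagrams of any density. Section 3 derives lower bounds from a node deletion game. Section 4 constructs a system of shared connections that retains long paths, and Section 5 uses it to win the game.

## 2 Eliminating Additional Variables

A *Hasse path* is a chain in which each element covers the previous one. We first record the cost of keeping only some of the variables in (1).

**Lemma 1.** *Let $I\subseteq V$ and $1\le L\le n$. If every Hasse path avoiding $I$ has at most $L$ elements, then $C_P$ has a linear formulation with $|I|$ additional variables and size $2^{O(L\log(2n/L))}$.*

*Proof.* With $y=y'$, system (1) reads
$$x\ge0,\qquad 0\le y_v\le 1-x_v,\qquad y_v\ge y_u+(x_u-x_v)^+\ \text{ if } v\text{ covers }u. \tag{3}$$
Put $\underline y_v=\overline y_v=y_v$ for $v\in I$. For $v\notin I$, put $\underline y_v=0$ and $\overline y_v=1-x_v$. Call a Hasse path $v_0,\dots,v_l$ with $l\ge0$ *free* if none of its interior elements is in $I$. Its *value* is $\underline y_{v_0}+\sum_{i=1}^l(x_{v_{i-1}}-x_{v_i})^+$.

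Impose $x\ge0$, the bounds $0\le y_v\le1-x_v$ for $v\in I$, and the condition that each free path ending at $v$ has value at most $\overline y_v$. These constraints follow from (3). Conversely, given a solution, define $y_v$ for $v\notin I$ as the largest value of a free path ending at $v$. Then $0\le y_v\le 1-x_v$. If $v$ covers $u$, append $v$ to the one-element path $u$ when $u\in I$, and to a path attaining $y_u$ otherwise. The result is a free path of value $y_u+(x_u-x_v)^+$, so (3) holds.

There are at most $n^2(en/L)^L$ free paths, and each contributes at most $2^{L+1}$ linear inequalities. $\square$

In an acyclic digraph with $E$ arcs and at most $2^h$ nodes, one can delete $iE/h$ arcs so that no path has more than $2^{h-i}$ nodes, for any integer $0\le i\le h$ [11]. By Lemma 1, a poset with at most $dn$ cover relations, where $d\ge1$, therefore has a formulation with $cn$ additional variables and size $2^{O(n^{1-c/d}\log n)}$, for $0<c\le1$. So the number of cover relations per element in Theorem 11 must grow as $\delta\to0$.

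Dense acyclic digraphs, such as transitive tournaments, admit no comparable reduction. Hasse diagrams do. The random ordering in the next proof is borrowed from metric decompositions [4, 7].

**Lemma 2.** *Let $h=\lceil\log n\rceil$ and let $\rho$ be an integer with $1\le\rho\le h/4$. There is a set $I\subseteq V$ with $|I|\le8\rho^2n/h$ such that every Hasse path avoiding $I$ has at most $9n/2^\rho$ elements.*

*Proof.* Let $K=2^\rho$. Successively remove $K$ longest chains from $P$. What remains has no chain with more than $n/K$ elements.

Number $V$ from $0$ to $n-1$ along a linear extension. A *$j$-cell* consists of the elements with numbers in an interval $[i2^j,(i+1)2^j)$. For a removed chain $C$, let $\sigma_C(v)$ be the least $j$ such that the $j$-cell of $v$ contains an element of $C$ strictly below $v$ and one strictly above $v$. Put $\sigma_C(v)=\infty$ if there is no such $j$.

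Order the $K$ chains at random, and independently choose $j$ uniformly from $\{0,\dots,h-2\rho\}$. The *guide* of $v$ is the first chain $C$ with $\sigma_C(v)\le j+2\rho$, if one exists. Put $v$ in $I$ if it has a guide $C$ and $\sigma_C(v)>j$.

If $v\in I$, then some strict left-to-right minimum of the sequence $(\sigma_C(v))_C$ lies in $(j,j+2\rho]$. The expected number of such minima is at most $\sum_{i\le K}1/i\le2\rho$. Each lies in that range for at most $2\rho$ of the at least $h/2$ choices of $j$. Hence some outcome has $|I|\le8\rho^2n/h$.

Consider a Hasse path avoiding $I$, and its part inside one $(j+2\rho)$-cell. For each $C$, the elements of this cell with $\sigma_C(v)\le j+2\rho$ form a convex set. The elements of the part that have a guide therefore form at most $2K$ segments, each with a constant guide.

Each segment lies in a single $j$-cell. Indeed, suppose consecutive elements $u,v$ with guide $C$ lie in different $j$-cells. Since $u,v\notin I$, the chain $C$ has an element $u'>u$ in the cell of $u$ and an element $v'<v$ in the cell of $v$. Then $u<u'<v'<v$, although $v$ covers $u$.

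An element of a removed chain can lack a guide only if it is the first or last element of that chain in its $(j+2\rho)$-cell. The whole path therefore has at most
$$n/K+2^{h-j-2\rho}\,(2K\cdot2^j+2K)\le 9n/K$$
elements. $\square$

**Theorem 3.** *For every $n$-element poset $P$ and every $0\le k\le n$, the polytope $C_P$ has a linear formulation with at most $k$ additional variables whose size $m$ satisfies*
$$\log m=O\Big(n\,2^{-\frac13\sqrt{(k/n)\log n}}\Big).$$

*Proof.* Let $\rho=\lfloor\sqrt{kh/(8n)}\rfloor$. If $\rho=0$, take $I=\emptyset$. Otherwise $\rho\le h/4$, and we take $I$ from Lemma 2. Lemma 1 gives $\log m=O\big((\rho+1)n/2^\rho\big)$, and $1/\sqrt8>1/3$. $\square$

## 3 Labelled Networks and a Deletion Game

The following lemma is the only place where the size of a formulation is used. Its first step is the standard description of faces by kernels [9]. We write $\chi^z$ for a unit vector and $w(\pi)=\sum_{z\in\pi}w_z$.

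**Lemma 4.** *Let $Q\subseteq\mathbb R^Z\times\mathbb R^k$ be defined by linear equations and an $m\times m$ constraint $B(w,y)\succeq0$. Suppose that $Q$ contains the origin and all points $(\eta\chi^z,0)$, for some $\eta>0$. Let $\Pi$ be a family of more than $m$ nonempty subsets of $Z$, with $w(\pi)\ge0$ valid on $Q$ for each $\pi\in\Pi$.*

*Then for some $\pi\in\Pi$, a linear function $\theta\cdot w+\varphi\cdot y$ vanishes on the face $Q_\pi=Q\cap\{w(\pi)=0\}$, where $\theta$ is zero outside $\pi$ and not constant on $\pi$.*

*Proof.* Let $\bar p=(\bar w,0)$ be the average of the points $(\eta\chi^z,0)$, and let $\bar B=B(\bar p)$. For $\pi\in\Pi$, take $p$ in the relative interior of $Q_\pi$. Since $p$ is a proper convex combination involving any given point of $Q_\pi$, the kernel of $B(p)$ is annihilated by $B$ throughout $Q_\pi$.

If $\bar B$ annihilated this kernel too, then $p+s(p-\bar p)$ would lie in $Q$ for small $s>0$ and violate $w(\pi)\ge0$. So the kernel contains a vector $\xi_\pi$ with $\xi_\pi^{\mathsf T}\bar B\xi_\pi>0$.

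Each coordinate of $B(w,y)\xi_\pi$ vanishes on $Q_\pi$. This face contains the origin and the points $(\eta\chi^z,0)$ with $z\notin\pi$. So each coordinate has the form $\theta\cdot w+\varphi\cdot y$ with $\theta$ zero outside $\pi$. If the lemma fails, every such $\theta$ is constant on $\pi$, and hence
$$B(w,0)\,\xi_\pi=\frac{w(\pi)}{\bar w(\pi)}\,\bar B\xi_\pi\qquad\text{for all } w\in\mathbb R^Z,\ \pi\in\Pi.$$
For $\pi\ne\pi'$, choose $w$ so that the two ratios differ. Symmetry of $B(w,0)$ then gives $\xi_{\pi'}^{\mathsf T}\bar B\xi_\pi=0$. The vectors $\xi_\pi\in\mathbb R^m$ are thus linearly independent, contradicting $|\Pi|>m$. $\square$

A *labelled network* is an acyclic digraph $(U,A)$, possibly with parallel arcs, together with a source, a sink and a map $z$ from $A$ onto a set $Z$ of *labels*. An arc $e$ has tail $e^-$ and head $e^+$. It is *private* if no other arc has its label. A *route* is a directed path from the source to the sink. We require:

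- **(N1)** Every node lies on a route, and all arcs at the source or the sink are private.
- **(N2)** There are functions $\alpha,\beta:U\to\mathbb R$, strictly increasing along arcs, such that $\alpha(e^+)$ and $\beta(e^-)$ depend only on $z(e)$.

The *poset of the network* has ground set $U\cup Z$ and is generated by $e^-<z(e)<e^+$ for $e\in A$. These relations are acyclic by (N2), and the poset has at most $2|A|$ cover relations.

A set $S\subseteq A$ is *selectable* if some $p\in\mathbb R^U$ satisfies
$$p(e^+)<p(f^+)\ \text{ and }\ p(e^-)>p(f^-)\qquad\text{whenever } e\in S,\ f\in A\setminus\{e\},\ z(f)=z(e). \tag{4}$$
The arcs of a selectable set have distinct labels.

The *deletion game* with parameter $m$ starts from $S=\emptyset$ and $I=\emptyset$. In each round the *builder* may add arcs to $S$. The set $S$ must remain selectable and must contain more than $m$ routes that avoid $I$. The *opponent* then adds to $I$ an interior node of one of these routes.

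**Lemma 5.** *Let $P$ be the poset of a labelled network. If the builder can complete $k+1$ rounds against every opponent, then $C_P$ has no formulation of size $m$ with $k$ additional variables.*

*Proof.* We turn such a formulation into a strategy for the opponent. Rescale $\alpha$ to run from $0$ at the source to $1/3$ at the sink, and $\beta$ to run from $2/3$ to $1$. Let $p\in\mathbb R^U$ vanish at the source and the sink, and let $s\in\mathbb R^Z_{\ge0}$. Define
$$y'_u=\alpha(u)+p(u),\qquad y''_u=\beta(u)+p(u)\qquad(u\in U),$$
$$y'_z=\min_{z(e)=z}y'_{e^+}-s_z,\qquad y''_z=\max_{z(e)=z}y''_{e^-}\qquad(z\in Z).$$
The inequalities $y'_{z(e)}\le y'_{e^+}$ and $y''_{e^-}\le y''_{z(e)}$ hold by definition. The inequalities $y'_{e^-}\le y'_{z(e)}$ and $y''_{z(e)}\le y''_{e^+}$ are strict at $p=0$, $s=0$. For small $p$ and $s$ we also have $0\le y'\le y''\le1$, so $x=y''-y'$ lies in $C_P$ by (1).

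Let $x^0$ be the point obtained for $p=0$, $s=0$. Then $x_u=x^0_u$ for all $u\in U$, and $w_z:=x_z-x^0_z$ satisfies
$$w_z=s_z+\max_{z(e)=z}p(e^-)-\min_{z(e)=z}p(e^+). \tag{5}$$

In the formulation, fix $x_u=x^0_u$ for all $u\in U$ and use $w$ as coordinates. This gives a set $Q\subseteq\mathbb R^Z\times\mathbb R^k$ whose projection contains the points (5) for all small $p$ and $s$. After subtracting an affine function of $w$ from the additional variables, we may assume that $Q$ contains the origin and the points $(\eta\chi^z,0)$ for some $\eta>0$.

The nodes and labels of a route $\pi$ form an odd chain. Its alternating sum telescopes to $1-w(\pi)$, where $w(\pi)$ is the sum over the labels of $\pi$. By (2), $w(\pi)\ge0$ is valid on $Q$.

In round $i$, the opponent applies Lemma 4 to the label sets of the routes in $S$ that avoid $I$. This yields a route $\pi_i$ and a pair $(\theta^i,\varphi^i)$. The opponent deletes a node $v_i$ at which two consecutive arcs of $\pi_i$ have different values of $\theta^i$.

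Suppose that $k+1$ rounds are completed. Then $\sum_i\kappa_i\varphi^i=0$ for some $\kappa\neq0$. Consider the small vectors $p$ that vanish at the source and the sink and satisfy (4) for the final set $S$. By (N1) they form a nonempty open set in the remaining coordinates. For such $p$ and $s=0$, equation (5) gives $w_{z(e)}=p(e^-)-p(e^+)$ for all $e\in S$. Any point of $Q$ above this $w$ therefore lies on every face $Q_{\pi_i}$, and so
$$0=\sum_i\kappa_i\,\theta^i\cdot w=\sum_i\kappa_i\sum_{e\in\pi_i}\theta^i_{z(e)}\big(p(e^-)-p(e^+)\big).$$
As this holds on an open set, the coefficient of $p(v)$ is zero at every interior node $v$. Let $i$ be least with $\kappa_i\ne0$. All later routes avoid $v_i$, so the coefficient of $p(v_i)$ is nonzero, a contradiction. $\square$

The simplest case is a network in which every arc is private.

**Theorem 6.** *There is a constant $c_0>0$ such that, for all large $n$, some $n$-element poset $P$ requires size at least $2^{c_0n}$ in every linear or semidefinite formulation of $C_P$ with at most $c_0n/\log n$ additional variables.*

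*Proof.* By [2], there are constants $c_1,c_2>0$ and, for all large $q$, an acyclic digraph with $q$ nodes and bounded indegree in which deleting any $c_1q/\log q$ nodes leaves a path with $c_2q$ arcs. Double every arc, join a new source and a new sink to every node, and make all arcs private. A topological order gives (N2), and the set of all arcs is selectable. While $|I|\le c_1q/\log q$, at least $2^{c_2q}$ routes avoid $I$.

The poset has $O(q)$ elements, so Lemma 5 gives the bound. To reach exactly $n$ elements, add isolated ones. Fixing their coordinates at zero recovers a formulation for the original poset. $\square$

Theorems 3 and 6 together answer the Subexponential Size question.

## 4 Long Paths with Shared Resources

We now construct a system of connections in which each resource serves many different length scales. The aim is that removing a small fixed fraction of the resources spoils only an arbitrarily small fraction of the scales.

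Let $\varepsilon$ be a small absolute constant, a power of $1/2$. Let $r$ be a large integer and let $H$ be large in terms of $r$. The notation $o(1)$ refers to $H\to\infty$ with $r$ fixed. Put
$$J=r^2,\qquad h=JH,\qquad q=2^{h+3}/\varepsilon.$$
The *levels* are $1,\dots,h$. For a level $j$, let $W_j$ be the set of integers in $[2^j,5\cdot2^j]$. We first replace $W_j$ by a short list, using the sampling argument for random Cayley graphs [1].

**Lemma 7.** *For large $H$, each $W_j$ admits a list $\Lambda_j$ of $h^6$ of its elements, with repetitions allowed, that has the following property. Let $d=\lambda+\zeta$, where $\lambda$ is uniform on $\Lambda_j$ and $\zeta$ is an independent random integer with $|\zeta|\le2^j/h^2$. Let $w$ be uniform on $W_j$. Then for all $f:\mathbb Z_q\to[0,1]$ and $\tau:\mathbb Z_q\to\{0,\dots,q-1\}$, the functions*
$$\mathbb E f(t+d)-\mathbb E f(t+w)\qquad\text{and}\qquad \Pr[\tau(t)\ge\tau(t+d)]-\Pr[\tau(t)\ge\tau(t+w)]$$
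*have root mean square at most $4/h$ over $t\in\mathbb Z_q$.*

*Proof.* Sample the list uniformly. By Hoeffding's inequality, the averages of a given character of $\mathbb Z_q$ over $\Lambda_j$ and over $W_j$ differ by more than $h^{-2}$ with probability at most $4e^{-h^2/8}<1/q$. Fix a list for which this happens for no character.

Shifting $W_j$ by $\zeta$ changes the average of a character by at most $h^{-2}$. So the operator $(Tf)(t)=\mathbb Ef(t+d)-\mathbb Ef(t+w)$ has $L^2$ norm at most $2h^{-2}$. This proves the first bound.

For the second, write the values of $\tau$ with $\log q\le2h$ bits. Let $F_u$ be the indicator that $\tau$ begins with the binary word $u$. The second function equals $-\sum_uF_{u0}\cdot TF_{u1}$. Among words $u$ of one length, the $F_{u0}$ have disjoint supports, as do the $F_{u1}$. Each length therefore contributes norm at most $2h^{-2}$. $\square$

For $i=1,\dots,J$, let
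$$L_i=\{\,j:\ (J-i)H+\sqrt H<j\le(J-i+1)H\,\}.$$
A *step of depth $i$* is a level $j\in L_i$ together with a position in the list $\Lambda_j$. The entry at that position is its *length*.

A *scheme* $\Theta$ assigns a step of depth $i$ to every word of length $i-1$ over $\{0,\dots,r-1\}$, for $i=1,\dots,J$. It also carries a copy number in $\{1,\dots,g\}$, where $g$ is any fixed integer with $h\le g\le h^2$.

A scheme $\Theta$ and a word $\ell$ of length $J$ determine a *track* $a(\Theta,\ell)=(a_1,\dots,a_J)$. Here $a_i$ is the letter $\ell_i$ if $\ell_i\ne0$, and the step $\Theta(\ell_{<i})$ if $\ell_i=0$. Let $|a|$ be the total length of the steps occurring in $a$. A *hub* is a pair $(a,t)$, where $a$ is a track and $0\le t<q$.

A word $\ell'$ of length $J$ *branches from $\ell$ at depth $i$* if $\ell'_{<i}=\ell_{<i}$ and $\ell'_i=0\ne\ell_i$. In that case put
$$d=|a(\Theta,\ell')|-|a(\Theta,\ell)|.$$
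If $\Theta(\ell_{<i})$ has level $j$ and length $\lambda$, then for large $H$
$$d=\lambda+\zeta,\qquad|\zeta|\le5J\,2^{(J-i)H}\le2^j/h^2, \tag{6}$$
where $\zeta$ involves only steps of depth greater than $i$. In particular $0<d<2^{h+3}$.

There are three kinds of *resources*, called *exits*, *links* and *entries*. Each kind is indexed by the triples $(\Theta,\ell,t)$ with $0\le t<q$. Let $N$ be the number of these triples. For fixed $r$ the number of schemes is bounded by a polynomial in $h$, so $N=q^{1+o(1)}$. The exit and the entry with index $(\Theta,\ell,t)$ *belong* to the hub $(a(\Theta,\ell),t)$.

Whenever $\ell'$ branches from $\ell$ and $t+d<q$, there is a *connection* $(\Theta,\ell,\ell',t)$. It leads from hub $(a,t)$ to hub $(a,t+d)$, where $a=a(\Theta,\ell)$, and it uses
$$\text{the exit }(\Theta,\ell,t),\qquad\text{the link }(\Theta,\ell',t),\qquad\text{the entry }(\Theta,\ell,t+d).$$

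In the next lemma times are read modulo $q$. The triple $(\Theta,\ell,t)$ is uniformly random, and $a=a(\Theta,\ell)$.

**Lemma 8.** *Let $f_1,f_2,f_3$ be $[0,1]$-valued functions of $(\Theta,\ell,t)$, each with mean at most $2\varepsilon$. Let $\tau$ map the hubs to $\{0,\dots,q-1\}$. Suppose that*
$$\mathbf 1[\tau(a,t)\ge\tau(a,t+d)]\le f_1(\Theta,\ell,t)+f_2(\Theta,\ell',t)+f_3(\Theta,\ell,t+d) \tag{7}$$
*for all triples $(\Theta,\ell,t)$ and all $\ell'$ branching from $\ell$. Let $v_j(a,t)$ be the fraction of $w\in W_j$ with $\tau(a,t)\ge\tau(a,t+w)$.*

*If $\varepsilon$ is a small enough absolute constant, $r$ is large and $H$ is large in terms of $r$, then with probability at least $3/4$ at most $h/\sqrt r$ levels have $v_j(a,t)>1/4$.*

*Proof.* Let $j_i$ be the level of $\Theta(\ell_{<i})$. Let $\ell^i$ consist of $\ell_{<i}$, the letter $0$, and fresh uniformly random letters. On the event $\ell_i\ne0$, let $d$ refer to $\ell'=\ell^i$, and let $\mathbb E_i$ denote expectation given $(a,t,j_i)$. On this event $j_i$ is uniform on $L_i$ given $(a,t)$. Write $X_i\approx X_i'$ if
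$$\frac1J\sum_{i=1}^J\mathbb E\big[\mathbf 1[\ell_i\ne0]\,(X_i-X'_i)^2\big]=O(1/r)+o(1).$$
We apply $\mathbb E_i$ to each term of (7).

*The left side.* Given $(a,j_i)$, the variable $d$ is independent of $t$, and by (6) it has the form required in Lemma 7. Hence
$$\mathbb E_i\,\mathbf 1[\tau(a,t)\ge\tau(a,t+d)]\approx v_{j_i}(a,t).$$

*Exits and entries.* Let $Y_i$ consist of the steps that $\Theta$ assigns to $\ell_{<i}$ and to the words beginning with $\ell_{<i}0$. The track $a$ determines $\ell$. Given $a$, the $Y_i$ with $\ell_i\ne0$ are independent, because they concern disjoint sets of words on which $a$ imposes nothing.

For $f\in\{f_1,f_3\}$ put
$$\bar f(a,t)=\mathbb E[f\mid a,t],\qquad \Delta_i(a,Y_i,t)=\mathbb E[f\mid a,Y_i,t]-\bar f(a,t).$$
The variables $\mathbf 1[\ell_i\neq0]\Delta_i$ are mutually orthogonal projections of $f$, so their mean squares sum to at most $1$.

Both $j_i$ and $d$ are determined by $(a,Y_i,\ell^i)$, and $t$ is uniform and independent of these. So replacing $t$ by $t+d$ does not change the mean square of $\Delta_i$. Jensen's inequality and Lemma 7 give
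$$\mathbb E_i f_1(\Theta,\ell,t)\approx\bar f_1(a,t),$$
$$\mathbb E_if_3(\Theta,\ell,t+d)\approx\mathbb E_i\bar f_3(a,t+d)\approx\frac1{|W_{j_i}|}\sum_{w\in W_{j_i}}\bar f_3(a,t+w).$$

*Links.* For a word $u$, let $\mu(u)$ be the average of $f_2(\Theta',\ell',t)$ over all $\ell'$ beginning with $u$ and all $\Theta'$ that differ from $\Theta$ only at words beginning with $u$. Let $\mathcal F_i$ reveal $t$, the prefix $\ell_{\le i}$, and all of $\Theta$ except the steps at words beginning with $\ell_{\le i}$. Then
$$\mu(\ell_{\le i})=\mathbb E[f_2(\Theta,\ell,t)\mid\mathcal F_i]$$
is a martingale with values in $[0,1]$. The mean squares of its increments sum to at most $1$. The letter $\ell_i$ equals $0$ with probability $1/r$, independently of $(\Theta,\ell_{<i},t)$, so
$$\sum_i\mathbb E\big(\mu(\ell_{<i}0)-\mu(\ell_{<i})\big)^2\le r=J/r.$$

When $\ell_i\ne0$, the data $(a,t,j_i)$ do not involve the steps at words beginning with $\ell_{<i}0$. Hence
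$$\mathbb E_if_2(\Theta,\ell^i,t)=\mathbb E_i\,\mu(\ell_{<i}0)\approx\mathbb E_i\,\mu(\ell_{<i})=\mathbb E[f_2(\Theta,\ell,t)\mid a_{<i},t].$$
The last equality holds because $(a_{<i},t)$ is $\mathcal F_{i-1}$-measurable, while $(a_{\ge i},j_i)$ is independent of $\mathcal F_{i-1}$.

*Conclusion.* Define
$$G(a,t)=\bar f_1(a,t)+\max_i\mathbb E[f_2\mid a_{<i},t]+\max_j\frac1{|W_j|}\sum_{w\in W_j}\bar f_3(a,t+w).$$
Apply Markov's inequality to the first term, Doob's maximal inequality to the second, and the Hardy–Littlewood maximal inequality on $\mathbb Z_q$ to the third. This gives $\Pr[G>1/8]=O(\varepsilon)$, with an absolute constant.

By (7) and the estimates above, on the event $\ell_i\ne0$ we have $v_{j_i}\le G+R_i$, where $R_i$ is a function of $(a,t,j_i)$ and $R_i\approx0$. By Chebyshev's inequality, the expected number of levels $j\in L_i$ with $\ell_i\ne0$ and $R_i>1/8$, summed over $i$, is $(O(1/r)+o(1))h$. The levels that lie in no $L_i$, or in an $L_i$ with $\ell_i=0$, have expected number at most $(1/r+o(1))h$.

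If $G\le1/8$, every other level has $v_j\le1/4$. By Markov's inequality, the conclusion of the lemma fails with probability $O(\varepsilon)+O(r^{-1/2})+o(1)\le1/4$. $\square$

The next proof combines the two-step argument of [6] with a count of exceptional levels in the spirit of [10].

**Lemma 9.** *For every $\delta>0$ there is an $r$ such that the following holds for all large $H$. After any $\varepsilon N$ or fewer resources of each kind are removed, the connections that use no removed resource contain a path through at least $q^{1-\delta}$ hubs.*

*Proof.* Let $\tau(a,t)$ be the largest number of connections in such a path ending at $(a,t)$. Let $f_1,f_2,f_3$ indicate the removed exits, links and entries. Also set $f_1=1$ for $t\ge q-2^{h+3}$, which covers all cases where $t+d\ge q$. The means are at most $2\varepsilon$, and (7) holds.

We also apply Lemma 8 in reverse. Put
$$\tau^*(a,s)=q-1-\tau(a,-s-|a|),\qquad f^*(\Theta,\ell,s)=f\big(\Theta,\ell,-s-|a(\Theta,\ell)|\big).$$
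Inequality (7) at $t=-s-|a(\Theta,\ell')|$ is inequality (7) at $s$ for $\tau^*$ and $(f_3^*,f_2^*,f_1^*)$.

Call a level $j$ *bad* for $(a,t)$ if more than a quarter of the $w\in W_j$ have $\tau(a,t)\ge\tau(a,t+w)$, or more than a quarter have $\tau(a,t-w)\ge\tau(a,t)$. By the two applications of Lemma 8, some track $a$ has at least $q/2$ times $t$ with at most $2h/\sqrt r$ bad levels each. Among these, a set $X$ of at least $\frac q2\,2^{-h\operatorname{Ent}(2/\sqrt r)}$ times have the same set of bad levels, where $\operatorname{Ent}$ is the binary entropy function.

Let $t,t'\in X$ satisfy $2^{j+2}\le t'-t<2^{j+3}$ for a level $j$ that is not bad. More than half of the $w\in W_j$ have $t'-t-w\in W_j$. So one of them satisfies
$$\tau(a,t)<\tau(a,t+w)<\tau(a,t').$$
Consequently, among times $t<t'$ in $X$ with equal $\tau$, the number $\lfloor\log(t'-t)\rfloor$ takes at most $b=2h/\sqrt r+O(1)$ values.

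A set of integers with this property has at most $2^b$ elements. Indeed, splitting it at the midpoint of its range removes the largest value from both halves, and induction applies. Hence $\tau$ takes at least $|X|/2^b$ values. This is at least $q^{1-\delta}$ for large $r$ and $H$. $\square$

## 5 Formulations with Linearly Many Additional Variables

We turn the system of Section 4 into a labelled network. For the hubs we use a theorem of Blocki and Cinkoske [3, Theorem 3]:

> For every $M\ge1$ there is an acyclic digraph with $O(M)$ nodes and arcs, with $M$ inputs (sources) and $M$ outputs (sinks), such that after any $s\le M$ nodes are deleted, some $M-s$ inputs all have paths to the same $M-s$ outputs.

A *junction* consists of two copies of this digraph, with the $i$-th output of the first joined to the $i$-th input of the second by two parallel arcs. Its *terminals* are the inputs of the first copy and the outputs of the second.

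Given a set $I$ of deleted nodes, an input terminal is *live* if it reaches more than $M/2$ outputs of the first copy by paths avoiding $I$. An output terminal is *live* if it is reached in this way from more than $M/2$ inputs of the second copy. All other terminals are *dead*. We use three facts.

1. Every live input is joined to every live output by at least two paths avoiding $I$.
2. A dead terminal stays dead when $I$ grows.
3. A junction containing $s$ deleted nodes has at most $4s$ dead terminals. Indeed, each side has at most $s$ if $s<M/2$, and at most $M\le2s$ otherwise.

The *colour* of a connection $(\Theta,\ell,\ell',t)$ is the pair $(\ell,\ell')$. Let $D\le r^{2J}$ be the number of colours. Replace each resource by $2^D$ copies, indexed by $\omega\in\{0,1\}^D$. The network is built as follows.

- Each hub becomes a junction. Its inputs are the copies of the hub's entries, and its outputs are the copies of the hub's exits.
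- A connection of colour $\gamma$ becomes $2^{D-1}$ arcs, one for each $\omega$ with $\omega_\gamma=0$. This arc leads from copy $\omega+\chi^\gamma$ of its exit to copy $\omega+\chi^\gamma$ of its entry. Its label is copy $\omega$ of its link.
- A new source and a new sink are joined to every junction node. These arcs and all junction arcs are private.

Condition (N1) is clear. For (N2), give each junction node $u$ an offset $o_u\in[0,1/2]$ that increases strictly along junction arcs, equals $0$ at input terminals, and equals $1/2$ at output terminals. In the junction of hub $(a,t)$, put
$$\alpha(u)=t+|a|+o_u,\qquad\beta(u)=t+o_u.$$
Give the source smaller values and the sink larger ones. Both functions increase strictly along arcs, since $d\ge1$. An arc labelled by a copy of the link $(\Theta,\ell',t)$ has $\beta=t+1/2$ at its tail and $\alpha=t+|a(\Theta,\ell')|$ at its head, as required.

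The copies $\omega$ allow the use of each link to be chosen independently.

**Lemma 10.** *Let $\mathcal S$ be a set of connections with distinct links. Their arcs, together with all private arcs, form a selectable set.*

*Proof.* Let $u$ be copy $\omega$ of an entry with scheme $\Theta$. Call a colour *unused at $u$* if no connection in $\mathcal S$ has that colour, has scheme $\Theta$, and has $\alpha$-value $\alpha(u)$ at the heads of its arcs. Let $p(u)$ be the number of colours $\gamma$ unused at $u$ with $\omega_\gamma=1$.

Consider the arcs labelled by copy $\omega$ of one link. Their heads have the same scheme and the same $\alpha$-value, and hence the same unused colours. The head of the arc of colour $\gamma$ has index $\omega+\chi^\gamma$. Its $p$-value is therefore a common constant, plus $1$ if $\gamma$ is unused.

A connection is determined by its scheme, its colour and the $\alpha$-value at its heads. So $\gamma$ is unused exactly when the connection of that arc is not in $\mathcal S$. At most one connection through the link lies in $\mathcal S$, which gives the first inequality in (4).

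Define $p$ on the copies of exits in the same way, with tails and $\beta$ in place of heads and $\alpha$, and with the opposite sign. This gives the second inequality. Put $p=0$ elsewhere. $\square$

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. For every $\delta>0$ and all $n$ large enough in terms of $\delta$, there is an $n$-element poset $P$ with $O_\delta(n)$ cover relations such that every linear or semidefinite formulation of $C_P$ with at most $cn$ additional variables has size at least $2^{n^{1-\delta}}$.*

*Proof.* We may assume $\delta<1$. Take $r$ from Lemma 9 for $\delta/2$. The poset of the network has at most $C\,2^DN$ elements, for an absolute constant $C$. There are at most $r^JN$ connections, so it has $O_r(2^DN)$ cover relations.

With $g=h$, increasing $H$ by one multiplies $N$ by a factor bounded in terms of $r$. Also, $N$ is proportional to $g\in[h,h^2]$. For large $n$ we can therefore choose $H$ and $g$ with
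$$n/2\le C\,2^DN\le n.$$
Add isolated elements to reach exactly $n$. Put $c=\varepsilon/(32C)$ and let $k\le cn$, so that $k\le\varepsilon2^DN/16$.

We give a strategy for the builder. The builder maintains a growing set $\mathcal S$ of connections, no two of which share a resource, and plays the selectable set given by Lemma 10. Call a connection *broken* if each of its arcs has a dead end. Call it *available* if it shares no resource with a member of $\mathcal S$. In each round, the builder applies the following rule for as long as possible:

> If two hubs are joined by an available connection but by no unbroken member of $\mathcal S$, add that connection to $\mathcal S$.

Consider any of the first $k+1$ rounds, so that $|I|\le k$. Broken connections stay broken, so each pair of hubs is joined by at most one unbroken member of $\mathcal S$. Changing the copy number of a scheme does not change the hubs of a connection. Hence at most $r^JN/g=o(N)$ pairs of hubs are joined at all.

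Each broken member of $\mathcal S$ accounts for at least $2^{D-1}$ dead terminals, and different members share no terminal. There are at most $4k$ dead terminals. Thus
$$|\mathcal S|\le o(N)+8k/2^D\le\varepsilon N.$$

Apply Lemma 9 with the resources of $\mathcal S$ removed. It gives a path of available connections through at least $q^{1-\delta/2}$ hubs. Since the builder's rule no longer applies, consecutive hubs on this path are also joined by unbroken members of $\mathcal S$. Choose from each of these an arc with both ends live.

In every intermediate junction, the chosen arcs can be joined in at least two ways that avoid $I$. Adding an arc from the source and an arc to the sink gives at least $2^{q^{1-\delta/2}-2}$ routes in the builder's set that avoid $I$.

So the builder completes $k+1$ rounds whenever $m<2^{q^{1-\delta/2}-2}$. Since $n=q^{1+o(1)}$, Lemma 5 gives the theorem. $\square$

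To sum up, the $n$ additional variables in the formulation of Queyranne and Wolsey are optimal up to an absolute constant factor in the worst case. This remains true if semidefinite constraints and size $2^{n^{1-\delta}}$ are allowed. With $cn$ additional variables, the logarithm of the worst-case size is at least $n^{1-o(1)}$ by Theorem 11 and at most $n/2^{\Omega(\sqrt{\log n})}$ by Theorem 3. Theorems 3 and 6 place the transition from exponential to subexponential size at order $n/\log n$ variables. We do not know whether $c$ can be taken arbitrarily close to $1$.
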